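\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{\LARGE\bf On Optimal Heavy-Traffic Scaling in Saturated Input-Queued Switches with Zero-Cost Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

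\begin{abstract}
We study an input-queued switch of fixed size with every port at load $1-\eps$, bounded independent arrivals of positive limiting rate at every queue, and a linear holding cost that vanishes on some queues. The optimal cost among stable policies has order $1/\eps$ if the zero-cost queues fail to connect all ports. If they connect all ports but contain no perfect matching, it is asymptotic to $\kappa\log(1/\eps)$, where $\kappa$ is the value of an explicit linear program. Otherwise it stays bounded. We also determine exactly when cost-weighted MaxWeight, given bounded positive load-dependent weights on the zero-cost queues, attains these orders.
\end{abstract}

\section{Introduction}

An input-queued switch (IQS) in a data center carries delay-sensitive flows alongside bulk transfers that need only their throughput. When every port has load $1-\eps$, a backlog of order $1/\eps$ is unavoidable, but the scheduler can influence where it is kept. MaxWeight scheduling~\cite{TE} was analyzed in heavy traffic under complete resource pooling in~\cite{Stolyar}. Maguluri and Srikant~\cite{MS} used the drift method of~\cite{ES} to compute its total backlog when all ports are saturated. Lu, Maguluri, Squillante and Suk~\cite{LMSS} gave each queue a cost $c_{ij}>0$, used these costs as weights, and computed the coefficient of $1/\eps$ in the resulting holding cost; see~\cite{HM} for generalized switches. Other work treats the dependence of the total backlog on the switch size~\cite{SWZ,AW}, or optimal response time under complete resource pooling~\cite{XSRG}.

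The coefficient computed in~\cite{LMSS} can degenerate. It tends to zero when the costs of only $2n-1$ suitably placed queues of an $n\times n$ IQS tend to zero (Remark~\ref{rem:vanish}). This leads us to ask what the optimal scaling is when some queues are \emph{free}, meaning that their cost is zero, and whether weighted MaxWeight still attains it. In other words, which flows can be shielded from heavy traffic while the whole switch remains stable?

We answer this in the setting of~\cite{LMSS}: $n$ is fixed, all ports are saturated, and arrivals are bounded and independent with positive limiting rates. Regard the free queues as a bipartite graph $L$ on the $2n$ ports. Call $L$ \emph{completing} if every matching of costly queues, the empty one included, can be extended to a perfect matching by free queues alone. Theorems~\ref{thm:opt}--\ref{thm:MWlower} give the following classification. Here MaxWeight keeps the weights $c_{ij}$ on the costly queues and uses the best $\eps$-dependent weights in $(0,1]$ on the free ones.
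\begin{center}
\begin{tabular}{l|c|c}
Graph $L$ of free queues & Optimal cost & MaxWeight cost\\ \hline
disconnected & $\Theta(1/\eps)$ & $\Theta(1/\eps)$\\
connected, without a perfect matching & $(\kappa+o(1))\log(1/\eps)$ & $\Theta(\log(1/\eps))$\\
connected, with a perfect matching, not completing & $\Theta(1)$ & $\Theta(\log(1/\eps))$\\
connected and completing & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\end{center}
Each order is attained with total backlog $O(1/\eps)$. In the third row MaxWeight does not have optimal scaling. If in addition the free queues have total limiting arrival rate below one, then no choice of positive weights on all the queues repairs this.

Several ideas that we use come from earlier work. Logarithmic safety stocks appear in~\cite{Harrison,BW,Meyn} as a device for first-order optimality under resource pooling. Neely~\cite{Neely} obtained logarithmic delay tradeoffs with exponential Lyapunov functions, and Vineeth and Mukherji~\cite{VM} found bounded, logarithmic and inverse-linear tradeoffs between delay and service cost for a single controlled queue. Scheduling against a weighted maximum to optimize a tail exponent goes back to~\cite{SR,VL}. To our knowledge, the classification above, the constant $\kappa$, and a state space collapse that is uniform in vanishing weights are new.

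\S\ref{sec:model} describes the model, and \S\ref{sec:HT} contains the lower bounds, a policy that attains them, and the analysis of MaxWeight. Conclusions and the remaining proofs follow.

\section{Model and Formulation}\label{sec:model}

Fix $n\ge2$. The queues $e=(i,j)\in\cI:=[n]^2$ are the edges of the complete bipartite graph between $n$ input ports and $n$ output ports. A \emph{schedule} is a perfect matching, which we identify with its indicator vector, and $\cP$ is the set of schedules. For $x\in\R^{\cI}$ and $B\subseteq\cI$, let $x[B]:=\sum_{e\in B}x_e$, let $x_B$ be $x$ with its entries outside $B$ set to zero, and let $\one_B$ be the indicator of $B$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $|x|:=\sum_e|x_e|$, and $\|x\|_w^2:=\sum_ew_ex_e^2$. Products, quotients and positive and negative parts of vectors are taken entrywise.

The switch starts empty and evolves as
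\begin{equation}\label{eq:dyn}
Q(t+1)=\big(Q(t)+A(t)-S(t)\big)^+=Q(t)+A(t)-S(t)+U(t),
\end{equation}
where $A(t)$ counts arrivals, $S(t)\in\cP$ is the schedule, and $U(t)$ is the unused service. Thus $U_e(t)=1$ if $S_e(t)=1$ and $Q_e(t)=A_e(t)=0$, and $U_e(t)=0$ otherwise. We often omit the argument $t$. A \emph{policy} chooses $S(t)$ from $A(0),\dots,A(t-1)$ and independent randomization, and it may depend on $\eps$ and on the arrival law. Partial matchings would bring no gain, since \eqref{eq:dyn} is monotone in $Q$ and $S$.

Let $\nu$ be a doubly stochastic matrix with $\nu_{\min}:=\min_e\nu_e>0$. For each $0<\eps\le1/2$, the variables $A_e(t)\in\{0,\dots,A_{\max}\}$ are independent, are identically distributed over $t$, and have means $\lambda_e=(1-\eps)\nu_e$. Consequently
\begin{equation}\label{eq:nondeg}
\pr[A_e=0]\ge\nu_{\min},\qquad \pr[A_e\ge1]\ge\nu_{\min}/(2A_{\max}).
\end{equation}
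We assume that $A(t)$ converges in law as $\eps\downarrow0$ to a vector $A^0$, and set $\Lambda(y):=\log\E\exp\ip{y}{A^0}$.

For a process $Y$, put $\E_T Y:=T^{-1}\sum_{t<T}\E Y(t)$ and $\Eb Y:=\limsup_{T\to\infty}\E_TY$. A policy is \emph{stable} if $\Eb|Q|<\infty$. Since $\E|Q(t)|$ has bounded increments, stability forces $\E|Q(T)|=O(\sqrt T)$. Summing \eqref{eq:dyn} over queues and slots then gives
\begin{equation}\label{eq:unused}
\lim_{T\to\infty}\E_T|U|=n\eps .
\end{equation}

Fix a nonzero cost vector $c\ge0$, with costly queues $H:=\{e:c_e>0\}$ and free queues $L:=\cI\setminus H$. We call $L$ \emph{connected} if it connects all $2n$ ports. A matching $M\subseteq H$ is \emph{completable} if $M=s\cap H$ for some $s\in\cP$, so $L$ is completing when all such matchings are completable. The cost of a policy and the optimal cost are
\[
J:=\Eb\ip{c}{Q},\qquad J^*(\eps):=\inf\{J:\text{the policy is stable}\}.
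\]

Algorithm~\ref{alg:MW} is the algorithm of~\cite{LMSS}, with the weights allowed to differ from the costs.
\begin{algorithm}
\caption{$w$-Weighted MaxWeight Scheduling}\label{alg:MW}
Given $w\in(0,\infty)^{\cI}$, set $p(t):=wQ(t)$ and choose $S(t)\in\arg\max_{s\in\cP}\ip{p(t)}{s}$, with any nonanticipating rule for ties.
\end{algorithm}

Let $\Gamma:=\max_{s\in\cP}\ip{p}{s-\nu}\ge0$. Expanding $\|Q(t+1)\|_w^2\le\|Q+A-S\|_w^2$ and averaging over time gives the standard bound
\begin{equation}\label{eq:quad}
\E_T\big[\Gamma+\eps\ip{p}{\nu}\big]\le C\max_ew_e ,
\end{equation}
so Algorithm~\ref{alg:MW} is always stable. Here and below, $C$ and $a$ denote positive constants that may change from line to line. They may depend on $n$, $c$, the family of arrival laws and any explicitly fixed parameters, but not on $\eps$, time or $w$. All results are for sufficiently small $\eps$.

\section{Heavy Traffic Analysis}\label{sec:HT}

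By \eqref{eq:unused}, a stable policy can waste service only at rate $n\eps$. Two obstructions then keep the costly queues from being short. We describe them first and show afterwards that there are no others.

The first comes from the subspace $\cG:=\{g\in\R^{\cI}:g_{ij}=u_i+v_j\text{ for some }u,v\in\R^n\}$. Its orthogonal complement consists of the matrices with zero row and column sums. Hence
\begin{equation}\label{eq:G}
\ip{g}{s-\nu}=0\qquad(g\in\cG,\ s\in\cP),
\end{equation}
and the scheduler can affect $\ip{g}{Q}$ only through unused service.

The second comes from sets of queues that every schedule must serve. A \emph{Hall block} is a set $B=I_1\times I_2$, with $I_1,I_2$ proper subsets of $[n]$, for which $d_B:=|I_1|+|I_2|-n\ge1$. Every doubly stochastic $x$ satisfies $x[B]=d_B+x[I_1^c\times I_2^c]$. Thus $s[B]\ge d_B$ for all $s\in\cP$, and $\nu[B]>d_B$. The strictly convex function
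\[
F_B(\theta):=\Lambda(-\theta\one_B)+\theta d_B
\]
therefore vanishes at $0$ with negative slope. It tends to infinity by \eqref{eq:nondeg}, so it has a unique positive root $\theta_B$. Define
\begin{equation}\label{eq:LP}
\kappa:=\min\big\{\ip{c}{q}\;:\;q\ge0,\ \ q[B]\ge1/\theta_B\ \text{ for every Hall block }B\subseteq H\big\}.
\end{equation}
If $L$ is connected, then $H$ contains no full row or column. In that case Hall's theorem shows that $L$ has no perfect matching exactly when $H$ contains a Hall block, that is, exactly when $\kappa>0$.

\subsection{Universal Lower Bounds}

\begin{proposition}\label{prop:LB}
The following bounds hold uniformly over stable policies.
\begin{enumerate}
\item[(i)] If $L$ is disconnected, then $J\ge a/\eps$.
\item[(ii)] For each fixed $\gamma>0$, $J\ge\frac{\kappa}{1+\gamma}\log(1/\eps)-C$.
\item[(iii)] In all cases, $J\ge a$.
\end{enumerate}
\end{proposition}
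\begin{proof}
(i) Let $I_1$ and $I_2$ be the inputs and outputs in one component of $L$, and set $g_{ij}:=\one\{i\in I_1\}-\one\{j\in I_2\}$. Then $g\in\cG$ is nonzero and vanishes on $L$, so $D:=\ip{g}{Q}$ satisfies $|D|\le Q[H]$. By \eqref{eq:G},
\[
D(t+1)=D+Y+\ip{g}{U},\qquad Y:=\ip{g}{A-\nu}.
\]
Here $Y$ is independent of $D$ and $|\E Y|\le n\eps$. Also $|Y|\le b$ and, by \eqref{eq:nondeg}, $\E Y^2\ge v$ for positive constants $b$ and $v$. Put $R:=b+2\Eb|D|$ and $f(z):=\sqrt{R^2+z^2}$. Then $|f'|\le1$ and $f''\ge0$ everywhere, and $f''\ge1/(12R)$ on $[-2R,2R]$. Taylor's formula gives
\[
\E\big[f(D(t+1))-f(D)\big]\ge\frac{v}{24R}\,\pr[|D|\le R]-n\eps-\E|U| .
\]
Average over time and use Markov's inequality and \eqref{eq:unused}. The result is $v/(48R)\le2n\eps$, which proves (i).

(ii) Let $B\subseteq H$ be a Hall block, $W:=Q[B]$ and $\theta:=(1+\gamma)\theta_B$. We have
\[
\exp(-\theta W(t+1))\ge\exp\big(-\theta(W+A[B]-d_B)\big)-\exp(\theta n)\,|U| .
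\]
When $U=0$ this follows from $S[B]\ge d_B$, and otherwise the right side is nonpositive. Since $F_B(\theta)>0$, we have $\E\exp(-\theta(A[B]-d_B))\ge1+a$ for small $\eps$. Averaging and using \eqref{eq:unused} yields $\E_T\exp(-\theta W)\le C\eps$ for all large $T$. By Jensen's inequality, $\E_TQ[B]\ge(\log(1/\eps)-C)/\theta$. Thus the vector $(1+\gamma)\E_TQ/(\log(1/\eps)-C)$ is feasible in \eqref{eq:LP} for all large $T$, which proves (ii).

(iii) Fix $e\in H$. By \eqref{eq:nondeg}, $\E S_e\le\E Q_e+\pr[S_e=1,Q_e=0]\le\E Q_e+\E U_e/\nu_{\min}$. Stability gives $\liminf_T\E_TS_e\ge\lambda_e$, so $\Eb Q_e\ge\lambda_e-n\eps/\nu_{\min}$.
\end{proof}

\subsection{Optimal Cost in Heavy Traffic}\label{sec:opt}

Suppose that $L$ is connected. Fix a spanning tree $\cT\subseteq L$ and let $N:=\cI\setminus\cT\supseteq H$. For $y\in\R^{\cI}$, let $\Pi y$ be the unique element of $\cG$ that agrees with $y$ on $\cT$. The map $\Pi$ is linear, depends only on $y_{\cT}$, and is the identity on $\cG$. For some constant $\eta>0$,
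\begin{equation}\label{eq:eta}
\max_{s\in\cP}\ip{y}{s-\nu}\ge\eta\,\|y-\Pi y\|\qquad(y\in\R^{\cI}).
\end{equation}
To see this, let $z$ be the component of $y$ orthogonal to $\cG$, so that $\|y-\Pi y\|=\|z-\Pi z\|\le C\|z\|$. If $z\ne0$, we perturb $\nu$ as in~\cite{MS}. The matrix $\nu+\nu_{\min}z/\|z\|$ is doubly stochastic and hence a convex combination of schedules. The maximum is therefore at least $\nu_{\min}\|z\|$.

Our policy ignores the tree queues. It pads every flow to its limiting rate $\nu_e$ and controls a signed virtual backlog on $N$, penalizing mainly its negative excursions. By \eqref{eq:G}, the tree queues then receive the right service rates automatically.

\begin{algorithm}
\caption{Spanning-Tree Scheduling}\label{alg:tree}
Given $q\in(0,\infty)^N$, $\gamma>0$ and $\tau\ge1$, define
\[
V(x):=\tau\log\Big(1+\sum_{e\in N}\exp\Big(-\frac{x_e}{\tau q_e}\Big)\Big)+\gamma\sqrt{\tau^2+\|x_N\|^2}.
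\]
Start from $X(0)=0$. In slot $t$, choose $S(t)\in\arg\max_{s\in\cP}\ip{\nabla V(X(t))}{s}$ and set
\[
X(t+1):=X(t)+A(t)+\eps\nu-S(t).
\]
\end{algorithm}

\begin{proposition}\label{prop:UB}
Suppose that $q[B]>1/\theta_B$ for every Hall block $B\subseteq N$. There are $\gamma$ and $\tau$, independent of $\eps$, for which Algorithm~\ref{alg:tree} satisfies, at all times,
\[
\E Q_e\le q_e\log(1/\eps)+C\quad(e\in N),\qquad \E Q_e\le C/\eps\quad(e\in\cT).
\]
If $\cT$ contains a perfect matching, then $q=\one$ satisfies the hypothesis, and $\gamma$ and $\tau$ can be chosen so that also $\E\exp(aQ_e)\le C$ for all $e\in N$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:V} in the Appendix, for every small enough $\gamma$ there is a $\tau$ with $\sup_t\E\exp V(X(t))\le C$. Since $V(x)\ge\gamma\|x_N\|$ and $V(x)\ge-x_e/q_e$, this gives
\begin{equation}\label{eq:Xtail}
\E\exp(\gamma\|X_N\|)\le C,\qquad\E\exp(-X_e/q_e)\le C\quad(e\in N).
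\end{equation}
Iterating \eqref{eq:dyn} shows that every queue satisfies
\begin{equation}\label{eq:Lindley}
Q_e(t)=X_e(t)+\max_{0\le k\le t}\big\{-X_e(t-k)-\eps\nu_ek\big\}.
\end{equation}
For $e\in N$, bound the exponential of the maximum by a sum. Jensen's inequality and \eqref{eq:Xtail} give
\[
\E Q_e\le C+q_e\log\Big(C\sum_{k\ge0}\exp(-\eps\nu_ek/q_e)\Big)\le q_e\log(1/\eps)+C .
\]

For $e\in\cT$, put $g:=\Pi\one_{\{e\}}$ and write $X_e=R+Y$, where $R:=\ip{g}{X}$ and $Y:=\ip{\one_{\{e\}}-g}{X}$. By \eqref{eq:G}, $R$ is a random walk with the bounded centered steps $\ip{g}{A-\lambda}$. Since $\one_{\{e\}}-g$ vanishes on $\cT$, \eqref{eq:Xtail} gives $\E\exp(a|Y|)\le C$. From \eqref{eq:Lindley},
\[
Q_e(t)\le\max_k\big\{R(t)-R(t-k)-\tfrac12\eps\nu_ek\big\}+\max_k\big\{Y(t)-Y(t-k)-\tfrac12\eps\nu_ek\big\}.
\]
Kingman's bound~\cite{Kingman} says that a random walk with step mean $-\mu<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\mu)$. The first maximum thus has mean at most $C/\eps$. The second has mean at most $C\log(1/\eps)$, by the argument just used on $N$.

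Now let $\cT$ contain a schedule $s^0$. Every Hall block meets $s^0$, so none lies in $N$ and we may take $q=\one$. Take also $\gamma<1/(3n^3)$. We show by induction that $X_e(t)\ge-1$ for all $e\in N$. Assume this at time $t$ and let $y:=\nabla V(X(t))$. Every entry of $y$ is at most $\gamma$. If $e\in N$ and $X_e(t)<0$, then
\[
y_e\le-\frac1{1+|N|\exp(1/\tau)}\le-\frac1{3n^2}.
\]
Any schedule containing this $e$ has negative weight, whereas $\ip{y}{s^0}=0$. So $e$ is not scheduled and $X_e$ does not decrease. The remaining coordinates in $N$ are nonnegative and decrease by at most one, which completes the induction. Now \eqref{eq:Lindley} gives $Q_e\le X_e+1$ on $N$, and \eqref{eq:Xtail} applies.
\end{proof}

\begin{theorem}\label{thm:opt}
For the switches of \S\ref{sec:model}, the following hold as $\eps\downarrow0$.
\begin{enumerate}
\item[(i)] If $L$ is disconnected, then $J^*(\eps)=\Theta(1/\eps)$.
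\item[(ii)] If $L$ is connected and has no perfect matching, then $J^*(\eps)/\log(1/\eps)\to\kappa>0$.
\item[(iii)] If $L$ is connected and has a perfect matching, then $J^*(\eps)=\Theta(1)$.
\end{enumerate}
Each order, and in (ii) each leading constant larger than $\kappa$, is achieved by policies with $\Eb|Q|=O(1/\eps)$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:LB} gives the lower bounds. For the upper bound in (i), use \eqref{eq:quad} with $w=\one$. For (ii), let $q^*$ solve \eqref{eq:LP} and fix $\alpha>0$. Set $q_e:=q^*_e+\alpha$ on $H$, and on $N\setminus H$ take $q_e$ larger than every $1/\theta_B$. Proposition~\ref{prop:UB} gives $J\le(\kappa+\alpha|c|)\log(1/\eps)+C$, and $\alpha$ is arbitrary. For (iii), extend a perfect matching of $L$ to a spanning tree of $L$ and use the last part of Proposition~\ref{prop:UB}.
\end{proof}

\begin{remark}
Taking $L$ to be a Hamiltonian path, all but $2n-1$ of the $n^2$ queues can be given exponential tails uniformly in the load. By (i), the number $2n-1$ cannot be lowered. For an instance of (ii), take $n=3$, uniform Bernoulli traffic and $H=\{1,2\}^2$. The only Hall block in $H$ is $H$ itself, and $\exp(-\theta_H)$ is the root of $(2+z)^4=81z$ in $(0,1)$. Hence $\kappa\approx1.19\min_{e\in H}c_e$.
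\end{remark}

\subsection{State Space Collapse with Vanishing Weights}\label{sec:SSC}

We turn to Algorithm~\ref{alg:MW}, with $L$ connected and
\begin{equation}\label{eq:w}
w=c+\delta\one_L,\qquad 0<\delta\le\min_{e\in H}c_e .
\end{equation}
The subspace and cone of collapse in~\cite{LMSS} are $\cS_w:=\{g/w:g\in\cG\}$ and $\cK_w:=\{g/w:g\in\cG,\ g\ge0\}$. The collapse bounds proved there depend on $w$, while we need to send $\delta$ to zero with $\eps$. We therefore measure collapse in two ways. Let $Z$ be the $\|\cdot\|_w$-distance from $Q$ to $\cK_w$, and let
\[
\psi:=\Pi p,\qquad x:=p-\psi .
\]
Lemma~\ref{lem:geom} in the Appendix shows that
\begin{equation}\label{eq:geom}
\|x_L\|+\|\psi^-\|\le C\sqrt\delta\,Z,\qquad \sqrt\delta\,Z\le C\|x\|,\qquad\|x\|\le CZ .
\end{equation}

\begin{proposition}\label{prop:SSC}
Let $L$ be connected and $w$ be given by \eqref{eq:w}. There are positive constants $\eps_0,\delta_0,K,a,C$ such that, for $\eps\le\eps_0$ and $\delta\le\delta_0$, Algorithm~\ref{alg:MW} satisfies at all times
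\[
\E\exp(a\|x\|)\le C,\qquad\E\big[Z\,\one\{\sqrt\delta\,Z>K\}\big]\le C\delta .
\]
\end{proposition}
The proof, given in the Appendix, first confines $Z$ to the scale $\delta^{-1/2}$. This bounds the slowly moving part $x_L$, after which the fast part $x_H$ has a negative drift that is uniform in $\delta$.

\subsection{Cost of Weighted MaxWeight in Heavy Traffic}

\begin{theorem}\label{thm:MWupper}
Under the assumptions of Proposition~\ref{prop:SSC},
\[
\Eb\ip{w}{Q}\le C\big(\delta/\eps+\log(1/\eps)\big).
\]
If $L$ is also completing, then $\Eb\ip{w}{Q}\le C(\delta/\eps+1)$. Thus $\delta=\eps\log(1/\eps)$ gives $J=O(\log(1/\eps))$, and for completing $L$ the choice $\delta=\eps$ gives $J=O(1)$. In both cases $\Eb|Q|=O(1/\eps)$.
\end{theorem}
\begin{proof}
Let $z_\parallel$ be the $\|\cdot\|_w$-projection of $z$ onto $\cS_w$. We use the test function $\|Q_\parallel\|_w^2$ of~\cite{LMSS}. The vector $\Pi^{\top}z$ is supported on $\cT$. Moreover $z-\Pi^{\top}z$ is orthogonal to $\cG$, and hence $w$-orthogonal to $\cS_w$. Therefore
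\begin{equation}\label{eq:small}
\|z_\parallel\|_w^2\le\|\Pi^{\top}z\|_w^2\le C\delta\|z\|^2 .
\end{equation}
Put $\phi:=wQ_\parallel\in\cG$. Since $\cK_w\subseteq\cS_w$, we have $\sum_e(p_e-\phi_e)^2/w_e\le Z^2$, and so $\|(p-\phi)_L\|\le\sqrt\delta Z$. As $\psi-\phi=\Pi(p-\phi)$, it follows with \eqref{eq:geom} that
\begin{equation}\label{eq:phi}
\|\phi-\psi\|\le C\sqrt\delta\,Z,\qquad\|p-\phi\|\le C\|x\| .
\end{equation}
By \eqref{eq:small}, the increment of $\|Q_\parallel\|_w^2$ is at most $2\ip{\phi}{A-S+U}+C\delta$. By \eqref{eq:G}, $\E\ip{\phi}{A-S}=-\eps\E\ip{\phi}{\nu}$. The test function is nonnegative and starts at zero, so $\eps\E_T\ip{\phi}{\nu}\le\E_T\ip{\phi}{U}+C\delta$. Together with \eqref{eq:phi} and Proposition~\ref{prop:SSC}, this gives
\begin{equation}\label{eq:master}
\nu_{\min}\,\E_T\ip{w}{Q}\le\E_T\ip{p}{\nu}\le C+\frac{C\delta+\E_T\ip{\phi}{U}}{\eps}.
\end{equation}

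If $U_e=1$, then $p_e=0$ and hence $\phi_e\le C\|x\|$. As $|U|\le n$, for every $r>0$ we obtain
\[
\E\ip{\phi}{U}\le Cr\,\E|U|+C\,\E(\|x\|-r)^+\le Cr\,\E|U|+C\exp(-ar).
\]
Choosing $r=a^{-1}\log(1/\eps)$ and using \eqref{eq:unused} in \eqref{eq:master} proves the first bound.

Now let $L$ be completing and suppose that $U_e=1$, so that $\psi_e=-x_e$. If $e\in L$, then $\psi_e\le\|x_L\|$. If $e\in H$, choose $s\in\cP$ with $s\cap H=(S\cap H)\setminus\{e\}$. Since $S$ has maximum weight, \eqref{eq:G} gives
\[
0\le\ip{p}{S-s}=\ip{x}{S-s}\le-\psi_e+C\|x_L\| .
\]
In both cases $\phi_e\le C\sqrt\delta Z$, by \eqref{eq:geom} and \eqref{eq:phi}. The second estimate of Proposition~\ref{prop:SSC} now yields $\E\ip{\phi}{U}\le C\,\E|U|+C\delta$. Substituting into \eqref{eq:master} proves the second bound. The last assertions follow from $\ip{w}{Q}\ge\max\{\ip{c}{Q},\delta|Q|\}$.
\end{proof}

\begin{remark}\label{rem:vanish}
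The heavy-traffic limit in~\cite{LMSS} is a variance-weighted sum of the quantities $\zeta_e=\|(\one_{\{e\}})_\parallel\|_w^2$. By \eqref{eq:small}, all of them are $O(\delta)$ once the queues of a spanning tree have weight $\delta$. The term $\delta/\eps$ above corresponds to that limit, and the logarithm comes from the unused-service term, which is negligible for fixed weights.
\end{remark}

The next theorem shows that the completing property is necessary. Arrivals can push MaxWeight into serving a matching that is not completable, and it then drains other costly queues until service is wasted.

\begin{theorem}\label{thm:MWlower}
Algorithm~\ref{alg:MW} has $J\ge a\log(1/\eps)-C$ in each of the following cases, with constants that do not depend on $w$:
\begin{enumerate}
\item[(i)] $L$ is not completing, $w_e=c_e$ on $H$, and $0<w_e\le1$ on $L$;
\item[(ii)] $\nu[L]<1$, and $w$ is any positive vector.
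\end{enumerate}
\end{theorem}
\begin{proof}
For a positive integer $k$, call a state \emph{$k$-exposed} if $Q[H]\le k$ and there are a schedule $s$ and a non-completable matching $M\subseteq s\cap H$ such that
\begin{equation}\label{eq:exposed}
\max_{s'\in\cP}\ip{p}{s'-s}+p\big[(s\cap H)\setminus M\big]\le kw_e\qquad\text{for all }e\in M .
\end{equation}
By Lemma~\ref{lem:force} in the Appendix, a $k$-exposed state leads to unused service within $\ell:=(n+1)(k+1)$ slots with probability at least $\beta^\ell$, for a constant $\beta\in(0,1)$. Suppose that, for some $k\le C(1+J)$ and all large $T$, the time-averaged probability of being $k$-exposed is at least a constant $\alpha>0$. Then \eqref{eq:unused} gives $\alpha\beta^\ell\le\ell n\eps$. Hence $\ell\ge a\log(1/\eps)-C$, which proves the claim. It remains to find such $k$ and $\alpha$.

In case (i), fix a non-completable $M$ and any schedule $s\supseteq M$. We can write $\nu=\nu_{\min}s+(1-\nu_{\min})\nu'$ with $\nu'$ doubly stochastic, so $\max_{s'}\ip{p}{s'-s}\le\Gamma/\nu_{\min}$. The state is therefore $k$-exposed whenever $C(\Gamma+\ip{c}{Q})\le k$. By \eqref{eq:quad} and Markov's inequality, we can take $k=\lceil C(1+J)\rceil$ and $\alpha=1/2$.

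In case (ii), let $\alpha:=(1-\nu[L])/3$. By \eqref{eq:dyn}, $\E_TS[L]\le\nu[L]+\E_T|U|$. For small $\eps$ and large $T$, the event $S\subseteq H$ thus has time-averaged probability at least $2\alpha$. With $k=\lceil C(1+J)\rceil$, the event $Q[H]>k$ has time-averaged probability at most $\alpha$. When $S\subseteq H$ and $Q[H]\le k$, take $s=S$ and let $M$ be $s$ without an edge $f$ of least weight $w_f$. The only schedule containing $M$ is $s$, so $M$ is not completable. The left side of \eqref{eq:exposed} equals $w_fQ_f\le kw_f$, so the state is $k$-exposed.
\end{proof}

Theorems~\ref{thm:opt}--\ref{thm:MWlower}, together with \eqref{eq:quad} for disconnected $L$, prove every entry of the table in the Introduction.

\begin{remark}
If $H\subseteq I_1\times I_2$ with $|I_1|+|I_2|\le n$, then $L$ is connected and completing, and MaxWeight with $\delta=\eps$ has bounded cost. In contrast, let $n\ge3$ and let $H$ be the diagonal. Then $L$ is connected and has a perfect matching, so $J^*(\eps)=\Theta(1)$. However, a set of $n-1$ diagonal queues is not completable, so Theorem~\ref{thm:MWlower}(i) applies for every $\nu$. If $\nu_{ii}>1-1/n$ for all $i$, then MaxWeight has cost $\Omega(\log(1/\eps))$ for all positive weights, however they vary with $\eps$.
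\end{remark}

\section{Conclusions}

For a saturated IQS of fixed size with bounded independent arrivals of positive rates, we determined the optimal heavy-traffic order of every nonnegative linear holding cost. The order depends only on whether the free queues are connected and whether they contain a perfect matching, and in the logarithmic case the Hall blocks determine the exact constant. Cost-weighted MaxWeight, with weights in $(0,1]$ tuned on the free queues, misses the optimal order precisely when those queues are connected and contain a perfect matching but are not completing. We have not tracked the dependence on $n$. We also leave open whether MaxWeight can attain the constant $\kappa$, and what arbitrary weights on the costly queues can achieve when $\nu[L]\ge1$.

\appendix[Additional Proofs for the Heavy Traffic Analysis]

Below, $\E^t$ denotes expectation given the history up to and including the choice of $S(t)$. The exponential drift arguments follow the method of Hajek~\cite{Hajek}.

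\subsection{Lemmas for Proposition~\ref{prop:UB}}

Assume the hypothesis of Proposition~\ref{prop:UB}. Identify $\R^N$ with the vectors supported on $N$, and define
\[
\Psi(y):=\Lambda(y)-\max_{s\in\cP}\ip{y}{s},\qquad\cD:=\{-z:\ z\in\R^N,\ z\ge0,\ \ip{q}{z}\le1\}.
\]
The next lemma is the reason why Hall blocks give all the constraints in \eqref{eq:LP}.

\begin{lemma}\label{lem:Hall}
$\Psi<0$ on $\cD\setminus\{0\}$.
\end{lemma}
\begin{proof}
Let $-z\in\cD\setminus\{0\}$ and $\mu:=\min_{s\in\cP}\ip{z}{s}\ge0$. We must show that $\Lambda(-z)<-\mu$. For $\mu=0$ this follows from \eqref{eq:nondeg}, so let $\mu>0$. By linear programming duality for the assignment problem, there are $u,v\in\R^n$ with $u_i-v_j\le z_{ij}$ and $\sum_iu_i-\sum_jv_j=\mu$. For $r\in\R$, let $I_1(r):=\{i:u_i>r\}$ and $I_2(r):=\{j:v_j\le r\}$. Then
\[
\int\one\{i\in I_1(r),\,j\in I_2(r)\}\,dr=(u_i-v_j)^+\le z_{ij},\qquad\int\big(|I_1(r)|+|I_2(r)|-n\big)\,dr=\mu .
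\]
Discard the values of $r$ for which the last integrand is nonpositive, and group the others by the rectangle $B=I_1(r)\times I_2(r)$. We obtain a nonempty finite family of rectangles with $d_B\ge1$ and coefficients $\alpha_B>0$ such that
\[
\sum_B\alpha_B\one_B\le z,\qquad\sum_B\alpha_Bd_B\ge\mu .
\]
These rectangles lie in $N$, which contains no full row or column, so they are Hall blocks. Also $\sum_B\alpha_Bq[B]\le\ip{q}{z}\le1$. The function $\Lambda$ is convex, nondecreasing in each coordinate, and zero at the origin. Hence
\[
\Lambda(-z)\le\sum_B\alpha_Bq[B]\,\Lambda\big(-\one_B/q[B]\big)<-\sum_B\alpha_Bd_B\le-\mu .
\]
The strict inequality holds because $0<1/q[B]<\theta_B$ implies $F_B(1/q[B])<0$.
\end{proof}

\begin{lemma}\label{lem:V}
For every sufficiently small $\gamma>0$ there is a $\tau\ge1$ such that Algorithm~\ref{alg:tree} satisfies $\sup_t\E\exp V(X(t))\le C$ for all small $\eps$.
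\end{lemma}
\begin{proof}
For $y\in\R^N$ we have $\Pi y=0$. Thus \eqref{eq:eta} and $\Lambda(y)\le\ip{y}{\nu}+C\|y\|^2$ give $\Psi(y)\le C\|y\|^2-\eta\|y\|$. It follows that $\{\Psi<0\}\cup\{0\}$ is open in $\R^N$. By Lemma~\ref{lem:Hall}, this set contains the compact set $\cD$. For small $\gamma$ it therefore contains the closed $\gamma$-neighborhood $\cD_\gamma$ of $\cD$. Fix such a $\gamma$. By compactness there is a $b>0$, independent of $\tau$, with
\[
\Psi(y)\le-3b\qquad\text{for }y\in\cD_\gamma,\ \|y\|\ge\gamma/2 .
\]

The gradient of the first term of $V$ lies in $\cD$ and that of the second has norm at most $\gamma$, so $y:=\nabla V(X)\in\cD_\gamma$. Convexity gives $\ip{y}{X_N}\ge V(X)-V(0)\ge\gamma\|X_N\|-V(0)$. Hence $\|y\|\ge\gamma/2$ whenever $\|X_N\|\ge2V(0)/\gamma$. The Hessian of $V$ has norm at most $C/\tau$ with $C$ independent of $\tau$, and the increments of $X$ are bounded. In the region $\|X_N\|\ge2V(0)/\gamma$, Taylor's formula and the choice of $S$ thus give
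\[
\log\E^t\exp\big(V(X(t+1))-V(X)\big)\le\Psi(y)+C/\tau+o(1)\le-b
\]
for large $\tau$ and small $\eps$. The $o(1)$ term, as $\eps\downarrow0$, accounts for the padding $\eps\nu$ and the convergence of the arrival law, and it is uniform over $y\in\cD_\gamma$. Fix this $\tau$. Outside that region $V(X(t+1))$ is bounded. Therefore $\E\exp V(X(t+1))\le\exp(-b)\,\E\exp V(X(t))+C$, and the lemma follows by iteration.
\end{proof}

\subsection{Proof of the Uniform State Space Collapse}

In the setting of \S\ref{sec:SSC}, let $g/w$ be the point of $\cK_w$ nearest to $Q$. Put $h:=p-g$, so that $Z^2=\sum_eh_e^2/w_e$.

\begin{lemma}\label{lem:geom}
The inequalities \eqref{eq:geom} hold, and $\|h\|\le C\|x\|$.
\end{lemma}
\begin{proof}
We have $\|h\|\le CZ$ and $\|h_L\|\le\sqrt\delta Z$. Since $\cT\subseteq L$, also $\|\Pi h\|\le C\sqrt\delta Z$. The identities $x=h-\Pi h$ and $\psi=g+\Pi h$, with $g\ge0$, give the first and third inequalities of \eqref{eq:geom}. Since $p\ge0$, the vector $\psi+\|x\|\one$ is a nonnegative element of $\cG$, and it lies within $C\|x\|$ of $p$. Using it in place of $g$, and using $w_e\ge\delta$, gives $Z^2\le C\|x\|^2/\delta$. This is the second inequality. Finally, $\|h\|\le\|x\|+\|\Pi h\|\le C\|x\|$.
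\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:SSC}]
Let $\xi:=A-S$. Both $h$ and $x$ differ from $p$ by elements of $\cG$, so $\ip{h}{S-\nu}=\ip{x}{S-\nu}=\Gamma\ge\eta\|x\|$ by \eqref{eq:G} and \eqref{eq:eta}. By Lemma~\ref{lem:geom}, for small $\eps_0$,
\begin{equation}\label{eq:neg}
\E^t\ip{h}{\xi}\le-\tfrac\eta2\|x\|,\qquad\E^t\ip{x}{\xi}\le-\tfrac\eta2\|x\| .
\end{equation}

\emph{Step 1: the distance to the cone.} Taking positive parts cannot increase the distance to the nonnegative vector $g/w$. Hence $Z(t+1)^2\le\|Q+\xi-g/w\|_w^2\le Z^2+2\ip{h}{\xi}+C$, and for $Z>0$,
\[
Z(t+1)-Z\le D:=\big(\ip{h}{\xi}+C\big)/Z .
\]
Let $\rho:=\|x\|/Z$, which lies in $[\sqrt\delta/C,\,C]$ by \eqref{eq:geom}. On the event $\sqrt\delta Z\ge K_0$ we have $\|x\|\ge K_0/C$. For a large constant $K_0$, \eqref{eq:neg} and Lemma~\ref{lem:geom} then give $\E^tD\le-\eta\rho/4$ and $|D|\le C\rho$. So on this event, for a small constant $\theta>0$,
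\[
\E^t\exp(\theta D)\le1-\theta\eta\rho/4+C\theta^2\rho^2\le1-\theta\eta\rho/8\le1-a\sqrt\delta .
\]
The increments of $Z$ are always bounded by $C$. Therefore
\[
\E\exp(\theta Z(t+1))\le(1-a\sqrt\delta)\,\E\exp(\theta Z(t))+C\exp(\theta K_0/\sqrt\delta),
\]
and $\E\exp(\theta Z)\le C\delta^{-1/2}\exp(\theta K_0/\sqrt\delta)$ at all times. With $K:=4K_0$ and $\cB:=\{\sqrt\delta Z>K\}$, we obtain
\begin{equation}\label{eq:bad}
\E\big[\exp(\theta Z/2)\one_{\cB}\big]\le C\delta^{-1/2}\exp(-\theta K_0/\sqrt\delta)\le C\delta .
\end{equation}
This implies the second estimate of the proposition.

\emph{Step 2: the costly queues.} Let $y:=(p-\psi^+)_H=(x-\psi^-)_H$ and $r:=\|y/w\|_w$. Since $w=c$ on $H$, the quantities $r$ and $\|y\|$ are within constant factors of each other. By \eqref{eq:geom}, $\|y-x\|\le C\sqrt\delta Z$ and $r\le CZ$.

The vector $\psi=\delta\,\Pi Q$ changes by at most $C\delta$ in one slot. Hence $r$ has bounded increments. Because $\psi^+\ge0$, the argument that began Step 1 gives
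\[
r(t+1)\le\big(r^2+2\ip{y}{\xi}+C\big)^{1/2}+C\delta .
\]
Outside $\cB$ we have $\|y-x\|\le C$, so \eqref{eq:neg} yields $\E^t\ip{y}{\xi}\le-ar+C$. It follows that, outside $\cB$,
\[
\E^t[r(t+1)-r]\le-a+C/r+C\delta\le-a/2,
\]
provided that $r$ exceeds a large constant and $\delta_0$ is small. Choose a constant $\theta'>0$ small enough that $\theta'r\le\theta Z/2$ always and that, by a second-order expansion,
\[
\E^t\exp(\theta'r(t+1))\le(1-a)\exp(\theta'r)+C+C\exp(\theta'r)\one_{\cB} .
\]
The last term has mean at most $C\delta$ by \eqref{eq:bad}. Iteration gives $\E\exp(\theta'r)\le C$ at all times. Finally, $\|x\|\le Cr+C$ outside $\cB$ and $\|x\|\le CZ$ on $\cB$. One more use of \eqref{eq:bad} proves $\E\exp(a\|x\|)\le C$.
\end{proof}

\subsection{Lemma for Theorem~\ref{thm:MWlower}}

\begin{lemma}\label{lem:force}
Let $w$ be any positive vector, $\beta:=(\nu_{\min}/(2A_{\max}))^{n^2}$ and $\ell:=(n+1)(k+1)$. If $Q(t)$ is $k$-exposed, then with conditional probability at least $\beta^\ell$ Algorithm~\ref{alg:MW} has unused service in one of the slots $t,\dots,t+\ell-1$.
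\end{lemma}
\begin{proof}
Take $s$ and $M$ as in \eqref{eq:exposed}, and let $F:=M\cup(s\cap L)$. By \eqref{eq:nondeg}, with probability at least $\beta^\ell$, in each of the $\ell$ slots every queue in $F$ receives a packet and no other queue does. On this event the queues outside $F$ never grow. The queues in $F$ never shrink, and they grow by at least one whenever they are not scheduled.

Suppose that $e\in M$ has been left out $m$ times since time $t$ and is left out again in slot $u$. Comparing $S(u)$ with $s$ gives
\[
0\le\ip{p(u)}{S(u)-s}\le\ip{p(t)}{S(u)-s}+p(t)\big[(s\cap H)\setminus M\big]-mw_e\le(k-m)w_e .
\]
So each edge of $M$ is left out at most $k+1$ times. At least $\ell-n(k+1)=k+1$ of the schedules therefore contain $M$. Since $M$ is not completable, each of them also contains a queue of $H\setminus M$. These queues hold at most $k$ packets in total and receive none, so some service is unused.
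\end{proof}

\end{document}
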